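\documentclass[pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathit{II}}
\newcommand{\Ieff}{I_{\text{eff}}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\scut}{sc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A sharp threshold for the sign of integrated information\\
in neuronal ensembles with weak Gaussian astrocytic input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The ``whole minus sum'' integrated information is positive when a system
predicts its own future better than its two parts do, however it is divided.
We study this sign for any number of binary neurons and astrocytes and for
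arbitrary wiring between them. The astrocytic signals are Gaussian with a
common time correlation $\phi$. Given these signals, the neurons fire
independently with regular log-concave response functions. Each single neuron
is modulated sufficiently weakly, while the collective modulation need not be
weak. We find a sharp threshold $\mu_*$ for the largest eigenvalue of the input
covariance, given by $(3-\phi^2)\mu_*^2+2(1-\phi^2)\mu_*^3=1$. Under any bound
on this eigenvalue below $\mu_*$, every connected network has positive
integrated information, whatever its size. Under any bound above $\mu_*$, it is
NP-hard to tell whether a connected network of $N$ neurons has integrated
information at least $cN$ or at most $-cN$, for a constant $c>0$. Both results
rest on a log-determinant formula for the binary network, which we prove for
all bipartitions with an error proportional to the coupling across the
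bipartition.
\end{abstract}

\maketitle

\section{Introduction}

Integrated information (\emph{II}) was put forward in \cite{tononi} to express
by one number how far a system acts as a whole. Several versions of it can be
evaluated on time series \cite{barrettseth,oizumi,tegmark,mediano}. The ``whole
minus sum'' version \cite{barrettseth} may take either sign, and the sign
indicates whether synergy or redundancy prevails in the dynamics
\cite{barrett,mediano}. Two obstacles stand in the way of applying it to large
ensembles: each entropy is a sum over exponentially many states, and there are
exponentially many bipartitions to examine. In practice the first is bypassed
by Gaussian formulas \cite{barrettseth,oizumi} and the second by approximate
search \cite{kitazono,toker}. For other versions of \emph{II}, computational
hardness has been conjectured \cite{aaronson}, and large systems have been
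analyzed in special architectures, such as mean-field Ising networks
\cite{aguilera} and rings \cite{mayeux}.

Astrocytes regulate synaptic transmission on a time scale much longer than that
of spiking \cite{araque}, and a single astrocyte reaches hundreds of dendrites
\cite{halassa}. Kanakov, Gordleeva, Ermolaeva, Jalan and Zaikin \cite{source}
found that such regulation produces positive \emph{II} in simulated networks of
six neurons. They explained the effect by a ``spiking-bursting'' process, in
which memoryless neurons share one slow hidden signal. They also showed that
this mechanism fails when neurons are added at fixed spiking probabilities.
They speculated that richer astrocytic patterns could remove this limit, and
named the cost of computing \emph{II} as the obstacle to finding out. The sign
was analyzed further in \cite{followup}, again for one system-wide signal. This
leaves two questions: which property of a network with many astrocytes controls
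the sign, and whether the sign can be determined at all when the network is
large.

Here we show that the two questions have a common answer in a model with
arbitrarily wired Gaussian astrocytes, which share one time correlation and act
weakly on each of many conditionally independent binary neurons. The relevant
quantity is the strength of the largest collective mode of the astrocytic
input. Below an explicit threshold, \emph{II} is positive in every connected
network of any size. Arbitrarily close above the same threshold there are
connected networks with negative \emph{II} proportional to their size, and
telling them from networks with positive \emph{II} proportional to their size
is NP-hard. A second explicit threshold gives the counterpart of the size limit
found in \cite{source}.

The main tool is a proof that, in this model, the Gaussian formula of
\cite{barrettseth} describes the binary neurons. Log-determinant approximations
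for binary populations are known from resummed small-correlation expansions
\cite{sessak,mahuas} and from Fisher information asymptotics
\cite{brunel,huang}. To decide a sign, however, the error must be small
compared with the coupling across each bipartition, including those which
detach a single neuron from an arbitrarily large network. We obtain such a
bound by combining Gaussian interpolation \cite{price} and the
Helffer--Sj\"ostrand representation \cite{hs} with a commutator estimate.
Positivity then follows from the classical convexity of trace functions
\cite{bhatia}. That an analytic threshold can coincide with the onset of
NP-hardness is known from the hard-core lattice gas \cite{weitz,sly}, although
the mechanism here is different.

\section{Methods and Model}

The ensemble contains $N\ge2$ neurons and $M$ astrocytes. Time is discrete, and
the bit $\xi_i(t)$ records whether neuron $i$ fires in window $t$. The
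astrocytic fluctuations form a stationary centered Gaussian process
$z(t)\in\mathbb{R}^M$. At the lag $\tau\ne0$ of interest,
\begin{equation}\label{eq_z}
\E\, z(t)z(t)^T=1,\qquad \E\, z(t)z(t+\tau)^T=\phi\cdot 1,\qquad 0<\phi\le1,
\end{equation}
where $1$ also denotes an identity matrix. The astrocytes change the efficacy
of the background drive to the neurons. Their net effect on neuron $i$ is the
component $u_i(t)$ of
\begin{equation}
u(t)=Wz(t),
\end{equation}
where the wiring $W$ is an arbitrary real $N\times M$ matrix. Given the process
$z$, the bits are independent across neurons and time windows, and
$\xi_i(t)=1$ with probability $p_i(u_i(t))$. As in the spiking-bursting process
\cite{source}, all memory resides in the astrocytes.

The response functions $p_i:\mathbb{R}\to(0,1)$ are smooth and may differ
between neurons. Write $p_i(1|u)=p_i(u)$, $p_i(0|u)=1-p_i(u)$ and
$\ell_i(x_i,u)=-\ln p_i(x_i|u)$. With primes denoting derivatives in $u$, we
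assume that for a fixed constant $L$, both values of $x_i$ and all $u$,
\begin{equation}\label{eq_resp}
\ell_i(x_i,0)\le L,\qquad 0\le\ell_i''(x_i,u)\le L,\qquad
|\ell_i''(x_i,u)-\ell_i''(x_i,0)|\le L|u|.
\end{equation}
The input of each neuron is measured in units in which its Fisher information
at rest equals one:
\begin{equation}\label{eq_fisher}
p_i'(0)=\sqrt{p_i(0)(1-p_i(0))}.
\end{equation}
Logistic neurons and threshold neurons with Gaussian noise \cite{macke} satisfy
these conditions at any resting firing probability in $(0,1)$, with $L$
depending on that probability.

The wiring enters only through the input covariance $G=WW^T$. We denote by
$\|\cdot\|$ the operator norm and by $\|\cdot\|_F$ the Frobenius norm. Let
$\mathcal N(\mu,\varepsilon)$ be the class of all networks, with any $N$ and
$M$, for which
\begin{equation}\label{eq_class}
\|G\|\le\mu,\qquad G_{ii}\le\varepsilon^2\quad\text{for all } i.
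\end{equation}
Thus $\varepsilon$ bounds the modulation of one neuron and $\mu$ bounds the
collective modulation. For example, let each astrocyte act on $k$ neurons and
each neuron feel $l$ astrocytes, all with weight $w$. Then $\|G\|=klw^2$ and
$G_{ii}=\|G\|/k$, so small $\varepsilon$ at fixed $\mu$ means large astrocytic
territories. A network is \emph{connected} if the graph joining neurons $i\ne j$
with $G_{ij}\ne0$ is connected. For nonnegative $W$, two neurons are joined
exactly when they share an astrocyte.

We take \emph{II} as defined in \cite{barrettseth} and used in \cite{source},
with natural logarithms. Let $x=\xi(t)$ and $y=\xi(t+\tau)$, let $H$ denote
entropy, and let $I_{x,y}=H(x)+H(y)-H(x,y)$. The effective information of a
bipartition $AB$ of the neurons into two nonempty sets is
\begin{equation}\label{eq_Ieff}
\Ieff(A)=I_{x,y}-I_{x_A,y_A}-I_{x_B,y_B}.
\end{equation}
Integrated information is its value at the minimum information bipartition:
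\begin{equation}\label{eq_II}
\II=\Ieff(A^{\text{MIB}}),\qquad
A^{\text{MIB}}\in\operatorname*{argmin}_{A}
\frac{\Ieff(A)}{\min\{H(x_A),H(x_B)\}}.
\end{equation}
All our statements hold for any choice of the minimizer. Note that $\II>0$ if
and only if $\Ieff>0$ for every bipartition, and $\II<0$ if and only if
$\Ieff<0$ for at least one.

\section{Results}

Let $G_A$ and $G_B$ be the principal submatrices of $G$ on $A$ and $B$. Define
\begin{gather}
\cut(A)=\sum_{i\in A,\,j\in B}G_{ij}^2,\qquad
F(A)=\tr g(G)-\tr g(G_A)-\tr g(G_B),\label{eq_F}\\
g(\lambda)=-\frac12\ln\Big[1-\frac{\phi^2\lambda^2}{(1+\lambda)^2}\Big]
=\ln(1+\lambda)-\frac12\sum_{\pm}\ln\big(1+(1\pm\phi)\lambda\big).\label{eq_g}
\end{gather}
The quantity $F$ is the effective information that would result if each bit
were replaced by its input plus independent standard Gaussian noise. We first
state the three results and then derive them.

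\begin{theorem}\label{thm_formula}
There are $\varepsilon_0=\varepsilon_0(L)>0$ and $C=C(L,\mu)$ such that, for
every network in $\mathcal N(\mu,\varepsilon)$ with
$\varepsilon\le\varepsilon_0$ and every bipartition,
\begin{gather}
\Big|I_{x_A,x_B}-\frac12\ln\frac{\det(1+G_A)\det(1+G_B)}{\det(1+G)}\Big|
\le C\varepsilon\cut(A),\label{eq_MI}\\
|\Ieff(A)-F(A)|\le C\varepsilon\cut(A).\label{eq_formula}
\end{gather}
\end{theorem}

Let $\mu_*$ be the positive root of
\begin{equation}\label{eq_mustar}
(3-\phi^2)\mu_*^2+2(1-\phi^2)\mu_*^3=1.
\end{equation}
It increases from $1/2$ as $\phi\to0$ to $1/\sqrt2$ at $\phi=1$. The following
theorem is our main result.

\begin{theorem}\label{thm_main}
Fix $\phi$ and $L$.

(a) For every $0<\mu<\mu_*$ we have $g''(\mu)>0$, and there is $\varepsilon>0$
such that for every network in $\mathcal N(\mu,\varepsilon)$ and every
bipartition,
\begin{equation}\label{eq_twosided}
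\tfrac12 g''(\mu)\cut(A)\le\Ieff(A)\le2\phi^2\cut(A).
\end{equation}
Hence $\II>0$ if the network is connected, and $\II=0$ otherwise.

(b) For every $\mu>\mu_*$, every $\varepsilon>0$ and every response function
$p$ satisfying \eqref{eq_resp} and \eqref{eq_fisher}, there is $c>0$ such that
it is NP-hard, given $W$, to distinguish
\begin{equation}
\II\ge cN\qquad\text{from}\qquad \II\le-cN
\end{equation}
among connected networks in $\mathcal N(\mu,\varepsilon)$ with all $p_i=p$.
This holds even if $W$ has entries from a fixed finite set of nonnegative
rationals, with a bounded number of nonzero entries in each row and column.
Both cases occur for arbitrarily large $N$.
\end{theorem}

Above $\mu_*$ the sign can still be read off when the collective modes are all
alike or all strong. Let $\mu_c$ be the positive root of
\begin{equation}\label{eq_muc}
\mu_c^2\big[(2-\phi^2)(1+\mu_c)^2-\mu_c^2\big]=8(1+\mu_c),
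\end{equation}
which is unique by Descartes' rule of signs. It increases from $\sqrt2$ as
$\phi\to0$ to about $2.18$ at $\phi=1$. In particular, $\mu_c>\mu_*$.

\begin{theorem}\label{thm_flat}
Fix $\phi$, $L$ and $0<\lambda\le\mu$. For sufficiently small $\varepsilon$,
every network in $\mathcal N(\mu,\varepsilon)$ with $G\ne0$ has the following
properties.

(a) If $\lambda<\mu_c$, all nonzero eigenvalues of $G$ equal $\lambda$, and the
network is connected, then $\II>0$.

(b) If $\lambda>\mu_c$ and all nonzero eigenvalues of $G$ are at least
$\lambda$, then $\II<0$.
\end{theorem}

\step{Proof of Theorem~\ref{thm_formula}.}
In this proof $C$ denotes constants depending only on $L$ and $\mu$, and
$\varepsilon_0\le1$. Regrouping the entropies in \eqref{eq_Ieff} gives
\begin{equation}
\Ieff(A)=I_{x_Ay_A,\,x_By_B}-I_{x_A,x_B}-I_{y_A,y_B}.
\end{equation}
The pair $(x,y)$ is itself the one-time state of a network of $2N$ neurons,
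with input covariance
$\hat G=\big(\begin{smallmatrix}G&\phi G\\ \phi G&G\end{smallmatrix}\big)$.
This network lies in $\mathcal N(2\mu,\varepsilon)$, and its corresponding cut
equals $2(1+\phi^2)\cut(A)$. Also
$\det(1+\hat G)=\prod_\pm\det(1+(1\pm\phi)G)$, and likewise on $A$ and $B$.
Three applications of \eqref{eq_MI} therefore give \eqref{eq_formula}. We prove
\eqref{eq_MI} in four steps.

\step{Step 1: switching on the coupling across the bipartition.}
Let $G^\circ=G_A\oplus G_B$, $G^\times=G-G^\circ$ and
\begin{equation}\label{eq_Gs}
G(s)=G^\circ+sG^\times,\qquad 0\le s\le1.
\end{equation}
Each $G(s)$ is a covariance matrix satisfying \eqref{eq_class}. Let
$P_s(x)=\E\prod_ip_i(x_i|u_i)>0$ be the law of $x$ when $u$ has covariance
$G(s)$. The laws of $x_A$ and $x_B$ do not depend on $s$, and these vectors are
independent at $s=0$. Hence $I_{x_A,x_B}$ vanishes at $s=0$ and has derivative
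$\sum_x(dP_s/ds)\ln P_s$.

The inequalities $\ell_i\ge0$ and $\ell_i''\le L$ imply
$(\ell_i')^2\le2L\ell_i$, so $p_i'$ and $p_i''$ are bounded in terms of $L$. We
may therefore apply the Gaussian interpolation formula \cite{price},
$\frac{d}{ds}\E\Psi(u)=\frac12\sum_{ij}G^\times_{ij}\,
\E\,\partial_i\partial_j\Psi(u)$, to $\Psi=\prod_ip_i(x_i|u_i)$. Summing over
$x_i$ and $x_j$ in the term with indices $i,j$ yields
\begin{equation}\label{eq_T}
\frac{d}{ds}I_{x_A,x_B}=\sum_{i\in A,\,j\in B}G_{ij}T_{ij},\qquad
T_{ij}=\E\big[p_i'(u_i)p_j'(u_j)\Lambda_{ij}(x)\big],\qquad
\Lambda_{ij}(x)=\ln\frac{P_s(x^{11})P_s(x^{00})}{P_s(x^{10})P_s(x^{01})}.
\end{equation}
Here the superscripts give the values substituted for bits $i$ and $j$, and the
expectation is over the joint law of $(u,x)$ at parameter $s$.

The log-determinant expression in \eqref{eq_MI}, evaluated at $G(s)$, also
vanishes at $s=0$. Its derivative is $\sum_{i\in A,j\in B}G_{ij}\Gamma_{ij}$
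with $\Gamma=G(s)(1+G(s))^{-1}$. By the Cauchy--Schwarz inequality it suffices
to prove
\begin{equation}\label{eq_goal}
\sum_{i\in A,\,j\in B}(T_{ij}-\Gamma_{ij})^2\le C\varepsilon^2\cut(A).
\end{equation}
Since $G(s)$ satisfies the same hypotheses as $G$ and its cut is no larger, we
need only treat $s=1$.

\step{Step 2: a dynamical representation of $T_{ij}$.}
Let $\langle\cdot\rangle$ denote the average over $z$ conditional on $x$. The
conditional density is proportional to $e^{-V}$, where
\begin{equation}
V(z)=\tfrac12|z|^2+\sum_i\ell_i(x_i,u_i),\qquad
\nabla^2V=1+W^TDW,\qquad D=\diag\big(\ell_i''(x_i,u_i)\big).
\end{equation}
Put $\sigma_i=2x_i-1$ and $r_i(u_i)=p_i(1-x_i|u_i)/p_i(x_i|u_i)$. Flipping bit
$i$ multiplies the probability of $x$ by $\langle r_i\rangle$. Flipping bits
$i$ and $j$ multiplies it by $\langle r_ir_j\rangle$. Consequently,
\begin{equation}\label{eq_Lambda}
\Lambda_{ij}=\sigma_i\sigma_j\ln\rho_{ij}
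=\sigma_i\sigma_j\,\frac{\ln\rho_{ij}}{\rho_{ij}-1}\,
\frac{\Cov(r_i,r_j\,|\,x)}{\langle r_i\rangle\langle r_j\rangle},\qquad
\rho_{ij}=\frac{\langle r_ir_j\rangle}{\langle r_i\rangle\langle r_j\rangle},
\end{equation}
where $\ln\rho/(\rho-1)$ is read as $1$ at $\rho=1$.

For the rest of this proof $t$ is an auxiliary continuous time. Draw $(z,x)$
from the model, freeze $x$, and run the diffusion
$dz_t=-\nabla V(z_t)\,dt+\sqrt2\,d\mathcal B_t$ from $z_0=z$, with an
independent Brownian motion $\mathcal B_t$. This diffusion preserves the
conditional law of $z$. Thus \emph{for every $t$ the pair $(z_t,x)$ has the same
law as $(z,x)$}. In particular, $u_{i,t}=(Wz_t)_i$ is a centered Gaussian
variable with variance at most $\varepsilon^2$.

Let $D_t$ be $D$ evaluated at $z_t$. For $t\ge t'$ define $U(t,t')$ by
\begin{equation}
\partial_tU(t,t')=-W^TD_tW\,U(t,t'),\qquad U(t',t')=1.
\end{equation}
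Since $D_t\ge0$, we have $\|U(t,t')\|\le1$. The Jacobian of $z_t$ with respect
to $z_0$ is $e^{-t}U(t,0)$. The Helffer--Sj\"ostrand representation \cite{hs},
in its semigroup form, states that
\begin{equation}\label{eq_HS}
\Cov(f,h\,|\,x)=\int_0^\infty e^{-t}\,
\E\big[\nabla f(z_t)^T\,U(t,0)\,\nabla h(z_0)\,\big|\,x\big]\,dt
\end{equation}
for smooth $f$ and $h$ which are square integrable together with their
gradients. (For compactly supported functions, differentiate
$\E[f(z_t)h(z_0)|x]$ in $t$ and integrate by parts. The general case follows by
density, since $\|U\|\le1$.) The functions $r_i$ have the required
integrability by the bounds in Step~3.

Set $Q(t,t')=WU(t,t')W^T$ and $Q_t=Q(t,0)$. Equations \eqref{eq_T},
\eqref{eq_Lambda} and \eqref{eq_HS} give
\begin{equation}\label{eq_Tomega}
T_{ij}=\int_0^\infty e^{-t}\,\E\big[\omega_{ij}(t)(Q_t)_{ij}\big]\,dt,\qquad
\omega_{ij}(t)=\sigma_i\sigma_j\langle p_i'p_j'\rangle\,
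\frac{\ln\rho_{ij}}{\rho_{ij}-1}\,
\frac{r_i'(u_{i,t})\,r_j'(u_{j,0})}{\langle r_i\rangle\langle r_j\rangle}.
\end{equation}
Replacing $D_t$ by the identity turns $Q_t$ into $\bar Q_t=Ge^{-tG}$, and
$\int_0^\infty e^{-t}\bar Q_t\,dt=\Gamma$. It remains to compare $\omega_{ij}$
with $1$ and $Q_t$ with $\bar Q_t$.

\step{Step 3: the scalar factor.}
We claim that, uniformly in $i$, $j$ and $t$,
\begin{equation}\label{eq_omega}
\E\,(\omega_{ij}(t)-1)^2\le C\varepsilon^2.
\end{equation}
Write $f\simeq f^0$ if $f^0$ is a function of $x$ bounded by $C$ and
$\|f-f^0\|_{L^q}\le C\varepsilon$, the norm being taken over all the
randomness. By Jensen's inequality, $f\simeq f^0$ implies
$\langle f\rangle\simeq f^0$. By H\"older's inequality, two such relations can
be multiplied at the price of halving $q$. We multiply only a fixed number of
times, so a sufficiently large absolute initial value of $q$ leaves $q\ge2$ at
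the end.

We have $\ln r_i=\ell_i(x_i,\cdot)-\ell_i(1-x_i,\cdot)$. By \eqref{eq_resp} and
\eqref{eq_fisher}, each of the functions $f=p_i'$, $r_i$, $1/r_i$, $r_i'$
therefore satisfies $|f(0)|\le C_L$ and $|f'(u)|\le C_Le^{C_Lu^2}$, where $C_L$
depends only on $L$. Since $u_{i,t}$ is Gaussian with variance at most
$\varepsilon^2$, it follows that $f(u_{i,t})\simeq f(0)$ when
$\varepsilon\le\varepsilon_0(L)$.

For $f=r_i$ or $f=r_ir_j$, let $f^0$ be its value at $u=0$. Jensen's inequality
$1/\langle f\rangle\le\langle1/f\rangle$ gives
\begin{equation}
\Big|\frac1{\langle f\rangle}-\frac1{f^0}\Big|
\le\frac{\langle1/f\rangle}{f^0}\,|\langle f\rangle-f^0|,
\end{equation}
so $1/\langle f\rangle\simeq1/f^0$. In particular $1/\rho_{ij}\simeq1$. The
number $\ln\rho/(\rho-1)$ lies between $1$ and $1/\rho$, so this factor is also
$\simeq1$. Finally,
\begin{equation}
\sigma_i\,p_i'(0)\,\frac{r_i'(0)}{r_i(0)}
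=-\frac{p_i'(0)^2}{p_i(0)(1-p_i(0))}=-1,
\end{equation}
and likewise for $j$. Multiplying the factors gives $\omega_{ij}(t)\simeq1$,
which is \eqref{eq_omega}.

\step{Step 4: the matrix factor.}
For a random matrix $X$ put $\|X\|_{\E}=(\E\|X\|_F^2)^{1/2}$. The entries of
$D_t-1$ need not be small, but they average out in the following sense. For
every \emph{deterministic} matrix $Z$ with $N$ columns,
\begin{equation}\label{eq_key}
\|Z(D_t-1)W\|_{\E}\le C\varepsilon\|Z\|_F.
\end{equation}
By stationarity it is enough to check this at $t=0$. Write
$D_{ii}-1=m_i+\eta_i$, where $m_i=\E[D_{ii}|z]-1$. At $u_i=0$ the conditional
mean of $D_{ii}$ is the Fisher information, which equals one. Hence
$|m_i|\le C|u_i|$ by \eqref{eq_resp}. Given $z$, the $\eta_i$ are independent,
centered and bounded by $L$. If $Z_i$ denotes the $i$th column of $Z$, then
\begin{equation}
\|Z\diag(m)W\|_{\E}^2\le\mu\sum_i|Z_i|^2\,\E m_i^2,\qquad
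\|Z\diag(\eta)W\|_{\E}^2=\sum_i|Z_i|^2\,G_{ii}\,\E\eta_i^2.
\end{equation}
Both are at most $C\varepsilon^2\|Z\|_F^2$, which proves \eqref{eq_key}.

Let $\Pi$ be the coordinate projection on $A$, and introduce the commutators
\begin{equation}
\Delta=[\Pi,G],\qquad R_t=[\Pi,Q_t],\qquad \bar R_t=[\Pi,\bar Q_t].
\end{equation}
Then $\|\Delta\|_F^2=2\cut(A)$. For $i\in A$ and $j\in B$ we have
$(R_t)_{ij}=(Q_t)_{ij}$ and $(\bar R_t)_{ij}=(\bar Q_t)_{ij}$. The matrix $Q$
satisfies $\partial_tQ(t,t')=-GD_tQ(t,t')$, $Q(t,t)=G$ and $\|Q\|\le\mu$.
Because $D_t$ is diagonal, it commutes with $\Pi$, and so
\begin{equation}
\dot R_t=-GD_tR_t-\Delta D_tQ_t,\qquad
\dot{\bar R}_t=-G\bar R_t-\Delta\bar Q_t,\qquad R_0=\bar R_0=\Delta.
\end{equation}
The second equation gives $\|\bar R_t\|_F\le(1+\mu t)\|\Delta\|_F$. The
difference $X_t=R_t-\bar R_t$ satisfies $X_0=0$ and
\begin{equation}\label{eq_X}
\dot X_t+GD_tX_t=-G(D_t-1)\bar R_t-\Delta(D_t-1)Q_t-\Delta(Q_t-\bar Q_t).
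\end{equation}
The three terms on the right can be written as
\begin{align*}
G(D_t-1)\bar R_t&=W\big[\bar R_t^T(D_t-1)W\big]^T,\\
\Delta(D_t-1)Q_t&=\big[\Delta(D_t-1)W\big]U(t,0)W^T,\\
\Delta(Q_t-\bar Q_t)&=-\int_0^t
\big[\Delta Ge^{-(t-t')G}(D_{t'}-1)W\big]U(t',0)W^T\,dt',
\end{align*}
where the last line is Duhamel's formula. Each square bracket has the form
\eqref{eq_key}, and the remaining factor has operator norm at most $\sqrt\mu$.
The right side of \eqref{eq_X} therefore has $\|\cdot\|_{\E}$ norm at most
$C\varepsilon(1+t)\|\Delta\|_F$.

Differentiation shows that the propagator of the equation $\dot X+GD_tX=0$ from
time $t'$ to time $t$ is $1-\int_{t'}^tQ(t,t'')D_{t''}\,dt''$. Its operator
norm is at most $1+\mu Lt$. Hence
\begin{equation}\label{eq_Xbound}
\|X_t\|_{\E}\le C\varepsilon(1+t)^3\|\Delta\|_F,\qquad
\|R_t\|_{\E}\le C(1+t)^3\|\Delta\|_F.
\end{equation}
For $i\in A$ and $j\in B$, Eq.~\eqref{eq_Tomega} now reads
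\begin{equation}
T_{ij}-\Gamma_{ij}=\int_0^\infty e^{-t}\,
\E\big[(\omega_{ij}(t)-1)(R_t)_{ij}+(X_t)_{ij}\big]\,dt.
\end{equation}
Apply the Cauchy--Schwarz inequality and \eqref{eq_omega} to each entry, and
then Minkowski's inequality to the sum over entries. The square root of the
left side of \eqref{eq_goal} is then at most
$\int_0^\infty e^{-t}(C\varepsilon\|R_t\|_{\E}+\|X_t\|_{\E})\,dt$. By
\eqref{eq_Xbound} this is at most $C\varepsilon\|\Delta\|_F$, which proves
\eqref{eq_goal} and the theorem. \qed

\step{Proof of Theorem~\ref{thm_main}(a).}
Differentiating \eqref{eq_g} twice gives
\begin{equation}\label{eq_gpp}
g''(\lambda)=\phi^2\,
\frac{1-(3-\phi^2)\lambda^2-2(1-\phi^2)\lambda^3}
{\big[1+3\lambda+(3-\phi^2)\lambda^2+(1-\phi^2)\lambda^3\big]^2}.
\end{equation}
Thus $g''$ decreases from $\phi^2$ to $0$ on $[0,\mu_*]$ and is negative for
$\lambda>\mu_*$.

Write \eqref{eq_g} as $g(\lambda)=\sum_{j=1}^3c_j\ln(1+a_j\lambda)$ with
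$a_j\ge0$. For a positive semidefinite matrix $X$ with eigenvalues $\lambda_k$
and a symmetric matrix $Y$,
\begin{equation}\label{eq_hess}
\mathcal H_X(Y):=\frac{d^2}{ds^2}\tr g(X+sY)\Big|_{s=0}
=-\sum_jc_ja_j^2\tr\big[\big((1+a_jX)^{-1}Y\big)^2\big]
=\sum_{k,l}\frac{g'(\lambda_k)-g'(\lambda_l)}{\lambda_k-\lambda_l}\,Y_{kl}^2.
\end{equation}
In the last sum $Y$ is written in an orthonormal eigenbasis of $X$, and the
quotient means $g''(\lambda_k)$ when $\lambda_k=\lambda_l$. Along the path
\eqref{eq_Gs}, the first derivative of $\tr g(G(s))$ at $s=0$ is
$\tr[g'(G^\circ)G^\times]=0$. Taylor's formula therefore gives
\begin{equation}\label{eq_taylor}
F(A)=\int_0^1(1-s)\,\mathcal H_{G(s)}(G^\times)\,ds,\qquad
\|G^\times\|_F^2=2\cut(A).
\end{equation}
If $\|G\|\le\mu<\mu_*$, every quotient in \eqref{eq_hess} lies between
$g''(\mu)>0$ and $\phi^2$. Hence $g''(\mu)\cut(A)\le F(A)\le\phi^2\cut(A)$.
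Theorem~\ref{thm_formula} gives \eqref{eq_twosided} once
$\varepsilon\le\varepsilon_0$ and $C\varepsilon\le g''(\mu)/2$. Finally, all
cuts are positive exactly when the network is connected. \qed

\step{Proof of Theorem~\ref{thm_flat}.}
Let $a,b\ge0$, $a+b=\lambda$ and $q=ab\le\lambda^2/4$. From the first form of
\eqref{eq_g} one computes
\begin{equation}\label{eq_split}
e^{-2g(a)-2g(b)}-e^{-2g(\lambda)}
=\phi^2q\,\frac{2(1+\lambda)-q\big[(2-\phi^2)(1+\lambda)^2-\lambda^2\big]}
{(1+\lambda)^2(1+\lambda+q)^2}.
\end{equation}
The numerator of the fraction decreases in $q$. At $q=\lambda^2/4$ it is
positive for $\lambda<\mu_c$ and negative for $\lambda>\mu_c$. Since $g\ge0$,
the left side, when positive, is at most $2[g(\lambda)-g(a)-g(b)]$. Therefore,
with some $c_0=c_0(\lambda,\phi)>0$,
\begin{subequations}
\begin{align}
g(\lambda)-g(a)-g(b)&\ge c_0\,ab&&\text{if }\lambda<\mu_c,\label{eq_splita}\\
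g(\lambda)-2g(\lambda/2)&<0&&\text{if }\lambda>\mu_c.\label{eq_splitb}
\end{align}
\end{subequations}

Since only $G$ matters, we may assume that $W$ has linearly independent
columns. Let $W_A$ consist of the rows of $W$ in $A$. Put
$\Omega_A=W_A^TW_A$, define $\Omega_B$ likewise, and let
$\Omega=\Omega_A+\Omega_B$. These matrices have the same nonzero eigenvalues as
$G_A$, $G_B$ and $G$. As $g(0)=0$,
\begin{equation}
F(A)=\tr g(\Omega)-\tr g(\Omega_A)-\tr g(\Omega_B),\qquad
\cut(A)=\tr(\Omega_A\Omega_B).
\end{equation}

In case (a) we have $\Omega=\lambda\cdot1$. Thus $\Omega_A$ and $\Omega_B$ are
diagonal in a common basis, with corresponding eigenvalues adding up to
$\lambda$. Summing \eqref{eq_splita} over these pairs gives
\begin{equation}\label{eq_flat}
F(A)\ge c_0\cut(A),
\end{equation}
and Theorem~\ref{thm_formula} gives the claim when $C\varepsilon<c_0$.

In case (b), assign the neurons to $A$ or $B$ by independent fair coins. The
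matrix $Y=\Omega_A-\Omega/2$ satisfies
$\E\|Y\|_F^2=\frac14\sum_iG_{ii}^2\le\frac14\varepsilon^2\mu\rank G$. Fix an
assignment for which $\|Y\|_F^2$ obeys this bound. In
$\tr g(\Omega/2+Y)+\tr g(\Omega/2-Y)$ the terms linear in $Y$ cancel, and by
\eqref{eq_hess} the remainder is at most $C\|Y\|_F^2$ in absolute value.
Inequality \eqref{eq_splitb} holds with a uniform margin $c_1>0$ on
$[\lambda,\mu]$. Hence $F(A)\le(-c_1+C\varepsilon^2)\rank G$. For small
$\varepsilon$ this is negative, which also shows that $A$ and $B$ are nonempty.
Since $\cut(A)\le\mu^2\rank G$, Theorem~\ref{thm_formula} gives $\Ieff(A)<0$
for small $\varepsilon$. \qed

\step{Proof of Theorem~\ref{thm_main}(b).}
Fix $\lambda$ with $\mu_*<\lambda<\min\{\mu,\mu_c\}$. A cluster of neurons
sharing one mode of strength $\lambda$ is costly to split, by
\eqref{eq_flat}. A weak link between two clusters contributes to $\Ieff$ with
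the sign of $g''(\lambda)<0$ if it joins their strong modes, and with the sign
of $g''(0)>0$ if it joins single neurons. We use this to encode a graph with
edge weights of both signs.

We need two published facts. First, there are an integer $d$ and a number
$0<\gamma\le d$ for which the following gap version of Max-Cut is NP-hard
\cite{py,almss,bk}. One is given a number $m\in[0,d]$ and a graph on $n$
vertices with degrees at most $d$. Writing the size of its maximum cut as
$m_*n/2$ and putting $\theta=m-m_*$, one must distinguish
\begin{equation}\label{eq_gap}
\theta\ge\gamma\qquad\text{from}\qquad\theta\le-\gamma.
\end{equation}
Note that $|\theta|\le d$. After rounding $m$ and halving $\gamma$, we may
assume that $m$ belongs to a fixed finite set. Second, for every $\eta>0$ there
is $d'$ such that, for all large $n$, one can construct in polynomial time a
$d'$-regular graph on $2n$ vertices whose nontrivial adjacency eigenvalues are
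at most $\eta d'$ in absolute value \cite{alon}. In such an expander, the
number of edges leaving a set $S$ is within a factor $1\pm\eta$ of
$d'|S|(2n-|S|)/(2n)$. We take $\eta=\gamma/(48d)$.

\step{Step 1: a signed graph.}
Take two copies of the given graph, and call their $2n$ vertices sites. Give
each of their edges weight $-1$. Join the two copies of each vertex by an edge
of weight $-5d$. Add an expander on the sites, with edge weights $2(5d+m)/d'$.
Let $\scut(S)$ be the total weight of the edges leaving a set of sites $S$.

Let $|S|=(1-\kappa)n$ with $0\le\kappa\le1$. The positive edges contribute
$(5d+m)(1+\kappa)|S|$ to $\scut(S)$, up to an error of at most
$12d\eta|S|=\gamma|S|/4$. The contribution of the negative edges has absolute
value at most
\begin{equation}
5d|S|+\min\{m_*n,\,d|S|\}\le5d|S|+(1-\kappa)m_*n+\kappa d|S|
=(5d+m_*+\kappa d)|S|.
\end{equation}
This bound is attained by the set $S_*$ of $n$ sites which consists of one side
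of a maximum cut in the first copy and the other side in the second copy.
Defining
\begin{equation}
\chi(\zeta)=\zeta\big[\theta+4d(1-\zeta/n)-\gamma/2\big],\qquad0\le\zeta\le n,
\end{equation}
we obtain
\begin{equation}\label{eq_signed}
\scut(S)\ge\chi(|S|)+\gamma|S|/4\quad\text{for }|S|\le n,\qquad
\scut(S_*)\le(\theta+\gamma/4)\,n.
\end{equation}
Also $|\chi'|\le6d$ on $[0,n]$.

\step{Step 2: the network.}
We will choose a large integer $k$ and then a small $\delta\in(0,1/k]$, both
independent of $n$. From here on, $C$ and the constants in $O(\cdot)$ do not
depend on $k$, $\delta$, $n$ or the instance.

Replace each site $v$ by a cluster of $k$ neurons, so that $N=2kn$. Let $e_v$
be the indicator vector of the cluster divided by $\sqrt k$. Let $f_v$ be the
coordinate vector of one chosen neuron in the cluster. The astrocytes, that is,
the columns of $W$, are of three kinds:
\begin{equation}\label{eq_columns}
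\begin{aligned}
&\sqrt\lambda\,e_v&&\text{for each site }v,\\
&\sqrt{\delta\alpha}\,(f_v+f_{v'})&&\text{for each positive edge }vv',
\text{ with }\alpha^2g''(0)\text{ equal to its weight},\\
&\sqrt{\delta\beta}\,(e_v+e_{v'})&&\text{for each negative edge }vv',
\text{ with }\beta^2g''(\lambda)\text{ equal to its weight}.
\end{aligned}
\end{equation}
Positive $\alpha$ and $\beta$ exist because $g''(0)>0>g''(\lambda)$. Then
\begin{equation}
G=G^{\text{cl}}+\delta Y,\qquad G^{\text{cl}}=\lambda\sum_ve_ve_v^T,
\end{equation}
where $Y$ is positive semidefinite and does not depend on $\delta$. The degrees
and weights of the signed graph are bounded, so $\|Y\|\le C$. Hence
$\|G\|\le\lambda+C/k$ and $G_{ii}\le C/k$. For large $k$ the network lies in
$\mathcal N(\mu,\varepsilon)$, and Theorem~\ref{thm_formula} gives
\begin{equation}\label{eq_useformula}
|\Ieff(A)-F(A)|\le Ck^{-1/2}\cut(A).
\end{equation}
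The network is connected because the expander is. Each column of $W$ has at
most $2k$ nonzero entries, and each row has at most $d+d'+2$.

\step{Step 3: bipartitions which respect the clusters.}
Let $A_S$ be the union of the clusters in $S$, where $|S|\le n$. If $S$ is
empty, put $F(A_S)=0$. We have $\cut(A_S)\le C\delta^2|S|$. The path
\eqref{eq_Gs} for this bipartition satisfies
$\|G(s)-G^{\text{cl}}\|\le C\delta$. By the resolvent form of \eqref{eq_hess},
replacing $G(s)$ by $G^{\text{cl}}$ in \eqref{eq_taylor} causes an error of at
most $C\delta\cut(A_S)$. Thus
\begin{equation}
F(A_S)=\tfrac12\mathcal H_{G^{\text{cl}}}(G^\times)+O(\delta^3|S|).
\end{equation}
Within cluster $v$, the matrix $G^{\text{cl}}$ has eigenvalue $\lambda$ on $e_v$
and eigenvalue $0$ on its orthogonal complement. The block of $G^\times$
between $v\in S$ and $v'\notin S$ is
$\delta(\alpha f_vf_{v'}^T+\beta e_ve_{v'}^T)$, with a zero coefficient for an
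absent edge. The component of $f_v$ along $e_v$ is $k^{-1/2}$. By the last form
of \eqref{eq_hess}, a pair of sites joined by at least one edge therefore
contributes $\delta^2[\alpha^2g''(0)+\beta^2g''(\lambda)+O(k^{-1/2})]$ to
$\frac12\mathcal H_{G^{\text{cl}}}(G^\times)$. Other pairs contribute nothing.
Summing over the pairs gives
\begin{equation}\label{eq_respect}
F(A_S)=\delta^2\big[\scut(S)+O(k^{-1/2}|S|)\big].
\end{equation}
We may choose $\sqrt\lambda$, $\sqrt k$ and $\sqrt\delta$ rational, and round
the finitely many values of $\sqrt\alpha$ and $\sqrt\beta$ to positive
rationals within $1/k$. This preserves all the estimates above, and the entries
of $W$ then come from a fixed finite set of rationals.

\step{Step 4: arbitrary bipartitions.}
Let $A$ be the smaller side of any bipartition, with $|A|=k\zeta$ and
$0<\zeta\le n$. Let $S$ be the set of clusters contained in $A$, and let $\nu$
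be the number of clusters which the bipartition splits. Then
$|S|\le\zeta\le|S|+\nu$.

Denote by $F^{\text{cl}}$ and $\cut^{\text{cl}}$ the quantities \eqref{eq_F}
for $G^{\text{cl}}$. All nonzero eigenvalues of $G^{\text{cl}}$ equal
$\lambda<\mu_c$, so \eqref{eq_flat} applies. Each split cluster has at least
$k-1\ge k/2$ separated pairs of neurons. Hence
\begin{equation}\label{eq_cl}
F^{\text{cl}}(A)\ge c_0\cut^{\text{cl}}(A),\qquad
\cut^{\text{cl}}(A)\ge\frac{\lambda^2\nu}{2k},\qquad F^{\text{cl}}(A_S)=0.
\end{equation}
We also have
\begin{equation}\label{eq_round}
|F(A)-F(A_S)-F^{\text{cl}}(A)|\le C\delta k\nu,\qquad
\cut(A)\le2\cut^{\text{cl}}(A)+C\delta^2(|S|+k\nu).
\end{equation}
The second inequality holds because $A\setminus A_S$ has at most $k\nu$
elements and each row of $Y$ has Euclidean norm at most $C$.

To prove the first, note that $F(A)-F(A_S)$ is a sum of two differences
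$\tr g(X)-\tr g(X')$. Here $X$ and $X'$ are principal submatrices of $G$,
padded with zeros, whose index sets differ in at most $k\nu$ elements. The
derivative of such a difference in $\delta$ is
$\tr[g'(X)\,\partial_\delta X-g'(X')\,\partial_\delta X']$. Both $X-X'$ and
$\partial_\delta X-\partial_\delta X'$ have rank at most $2k\nu$. Since $g'$ is
a linear combination of three resolvents, $g'(X)-g'(X')$ has rank at most
$6k\nu$. The matrix under the trace thus has rank at most $8k\nu$ and norm at
most $C$. Integrating from $\delta=0$, where
$F(A)-F(A_S)=F^{\text{cl}}(A)$, proves the inequality.

Combining \eqref{eq_useformula} with \eqref{eq_respect}--\eqref{eq_round} gives
\begin{align}
\Ieff(A)&\ge\delta^2\big[\scut(S)-Ck^{-1/2}|S|\big]
+(c_0-Ck^{-1/2})\cut^{\text{cl}}(A)-C\delta k\nu,\\
\Ieff(A_{S_*})&\le\delta^2\big[\scut(S_*)+Ck^{-1/2}n\big].
\end{align}
Take $k$ so large that $Ck^{-1/2}\le\min\{\gamma/4,c_0/2\}$. Then take $\delta$
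so small that $c_0\lambda^2/(4k)-C\delta k\ge6d\delta^2$. By \eqref{eq_signed},
\eqref{eq_cl} and $|\chi'|\le6d$,
\begin{equation}\label{eq_final}
\Ieff(A)\ge\delta^2\big[\chi(|S|)+6d\nu\big]\ge\delta^2\chi(\zeta),\qquad
\Ieff(A_{S_*})\le\delta^2(\theta+\gamma/2)\,n.
\end{equation}

\step{Step 5: the minimum information bipartition.}
The entropy of any set of neurons lies between $\sum_iH(x_i|u_i)$ and
$\sum_iH(x_i)$, with both sums taken over that set. Each summand equals
$h_0+O(k^{-1/2})$, where $h_0>0$ is the entropy of a bit with probability
$p(0)$. This estimate is uniform in $\delta\le1/k$. We may therefore assume
that $k$ was chosen so large that, for every bipartition,
\begin{equation}
\min\{H(x_A),H(x_B)\}=\tfrac45h_0k\zeta\,\varrho_A,\qquad1\le\varrho_A\le3/2.
\end{equation}
The minimum information bipartition thus minimizes
$K(A)=\Ieff(A)/(\delta^2\zeta\varrho_A)$.

Suppose $\theta\ge\gamma$. By \eqref{eq_final}, $K(A_{S_*})\le3\theta/2$. Every
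bipartition with $\zeta\le n/2$ has
$K(A)\ge\frac23(\theta+2d-\gamma/2)\ge5\theta/3$. So the minimizer has
$\zeta>n/2$, and $\II\ge\delta^2\chi(\zeta)\ge\delta^2\gamma n/4$.

Suppose $\theta\le-\gamma$. Then $K(A_{S_*})\le-\gamma/3$. Every bipartition
with $\zeta\le n/2$ has $\chi(\zeta)\ge\zeta(d-\gamma/2)>0$. So again the
minimizer has $\zeta>n/2$, and now $\II\le-\delta^2\gamma n/6$.

The network is built in polynomial time. With $c=\gamma\delta^2/(12k)$, the two
cases of \eqref{eq_gap} lead to $\II\ge cN$ and $\II\le-cN$ respectively. Both
occur for arbitrarily large $n$: take an edgeless graph with $m=d$, or a
$d$-regular bipartite graph with $m=0$. \qed

\medskip
Finally, the control parameter $\|G\|$ can be expressed through the spikes
alone. Write $p_i(u)=p_i(0)+p_i'(0)[u+h_i(u)]$, where $|h_i'(u)|\le C|u|$
because $p_i''$ is bounded. In $\mathcal N(\mu,\varepsilon)$, the Gaussian
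Poincar\'e inequality bounds the variance of $\sum_ia_ih_i(u_i)$ by
$\mu\sum_ia_i^2\,\E h_i'(u_i)^2\le C\varepsilon^2|a|^2$. The covariance of $x$
is the covariance of the vector $(p_i(u_i))$ plus the diagonal matrix with
entries $\E\,p_i(1-p_i)=p_i'(0)^2+O(\varepsilon)$. For small $\varepsilon$, the
matrix of equal-time spike correlation coefficients is therefore within
$C\varepsilon$ of $1+G$ in operator norm, with $C=C(L,\mu)$. Its largest
eigenvalue is $1+\|G\|+O(\varepsilon)$.

\section{Discussion}

For conditionally independent neurons under individually weak Gaussian
astrocytic input with a common time correlation, we have located the exact
bound on the collective modulation up to which positive \emph{II} is guaranteed
by connectivity. The same bound marks the onset of NP-hardness of its sign. The
reason is the shape of the function $g$, which is the information that one
collective mode carries from one time window to a later one. A weak mode must
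be detected both in the past and in the future, so $g$ starts quadratically and
pooling neurons is synergistic. A strong mode is already visible to a part of
the network, so $g$ saturates and pooling is redundant. The threshold $\mu_*$
is the inflection point between these regimes. Beyond it, links of both signs
are available, and the search over bipartitions becomes a spin-glass problem
even though every astrocytic weight is nonnegative.

Within this model, the results confirm the expectation of \cite{source} that
the size limit can be lifted. One astrocyte acting on all $N$ neurons with
weight $w$ creates a single mode of strength $Nw^2$. By
Theorem~\ref{thm_flat}, as $w\to0$ with $Nw^2$ fixed, the sign changes at
$Nw^2=\mu_c$. This is the counterpart of the size limit of the
spiking-bursting process. Many astrocytes with overlapping territories can keep
every mode below $\mu_*$, and then no size limit remains, at any fixed resting
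firing probability. The neurons in this model do not act on one another, so the
positive \emph{II} found here is not evidence of causal interaction between
them.

The results also bear on practical computation. Below the threshold,
Theorems~\ref{thm_formula} and \ref{thm_main}(a) show that determinants of size
at most $N$ give the effective information of any bipartition with relative
error $O(\varepsilon)$, in place of a sum over $4^N$ states. We do not claim
that the minimum information bipartition itself is easy to find there. Above
the threshold the determinant formula \eqref{eq_formula} remains valid, but
unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method obtains even the
sign of \emph{II} for all networks. This is a worst-case statement, and it is
compatible with the success of approximate searches on typical examples
\cite{kitazono,toker}.

Our proofs do not cover recurrent synaptic dynamics, two-state astrocytes or
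strong modulation of single neurons, and hence do not apply directly to the
Hodgkin--Huxley network of \cite{source}. The admissible $\varepsilon$ in
Theorem~\ref{thm_main}(a) depends on the distance to the threshold, and the
case $\mu=\mu_*$ is left open. On the other hand, \eqref{eq_MI} holds for every
Gaussian input satisfying \eqref{eq_class}. Applied to the pair $(x,y)$, it
allows several astrocytic time scales, diffusive coupling between astrocytes
and shared fast noise. For such models it reduces the effective information, up
to an error proportional to the two-time cut, to a function of covariance
matrices, whose sign remains to be studied.

\end{document}
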